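# Tchebycheff Is the Only Scalarization with a Parametric Rate in Fully First-Order Stochastic Multi-Objective Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many noisy first-order queries are needed to deliver the trade-off that a preference selects in multi-objective bilevel optimization, with every objective at most $\delta$ above its target. We consider targets at which all $m$ objectives matter. For the unsmoothed Tchebycheff scalarization the answer is $\Theta(m\log m\cdot\delta^{-2})$, and exact derivatives of all orders would not reduce it.

No other kind of scalarization has this rate. On strongly convex problems, every continuous, monotone, coercive scalarization either has orthants as sublevel sets and costs $\widetilde O(\delta^{-2})$, or costs $\Omega(\delta^{-4})$. For smooth Tchebycheff at temperature $\tau\le1$ and fixed $m$, the cost is $\Theta(\delta^{-2}+\tau^2\delta^{-4})$, against $\Theta(\delta^{-2})$ with Hessian-vector products. Our upper bounds for exact and smooth Tchebycheff need no convexity. They use an error bound that holds for almost every small linear perturbation of any instance with at least linear growth.

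## 1 Introduction

Many learning problems tune one shared variable for several tasks, each of which then fits its own model. Shared representations and shared hyperparameters are the usual examples (Gu et al., 2023). They lead to

$$\min_{x\in\mathbb R^{d}}\ \boldsymbol\phi(x)=(\phi_1(x),\dots,\phi_m(x)),\qquad \phi_i(x)=f_i(x,y_i^*(x)),\qquad y_i^*(x)=\arg\min_y g_i(x,y),\tag{P}$$

where $g_i$ is strongly convex in $y$. With all derivatives taken at $(x,y_i^*(x))$,

$$\nabla\phi_i(x)=\nabla_xf_i-\nabla^2_{xy}g_i\,[\nabla^2_{yy}g_i]^{-1}\nabla_yf_i .\tag{1}$$

A user chooses a trade-off through a scalarization. For preferences $w_i>0$ and reference levels $r_i$, the exact and smooth Tchebycheff objectives are

$$\Phi_0(x)=\max_i w_i(\phi_i(x)-r_i),\qquad \Phi_\tau(x)=\tau\log\sum_i e^{w_i(\phi_i(x)-r_i)/\tau}.$$

The FOSMO method of Anonymous (2027) minimizes $\Phi_\tau$ without Hessians and converges to Pareto stationarity. Two questions remain.

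**a) Is the requested trade-off delivered?** Stationarity controls the individual objective values only indirectly, yet those values are what users specify and experiments report. We ask for $\phi_i(\hat x)\le\phi_i(x^*)+\delta$ for every $i$, where $x^*$ is the point that the scalarization selects.

**b) What does avoiding Hessians cost?** The analysis of FOSMO evaluates one smooth sample at several points, which is enough to simulate Hessian-vector products. The standard oracle returns only unbiased estimates of bounded variance. Under it, a single-objective gradient norm of $\epsilon$ costs $\epsilon^{-6}$ calls, against $\epsilon^{-4}$ with Hessians (Gu et al., 2026; Pan & Yang, 2026).

We show that the scalarization decides both answers. After $N$ standard queries, the position of the Pareto front is known locally to accuracy $N^{-1/2}$, but its slope only to $N^{-1/4}$. Exact Tchebycheff intersects the front with a line and does not use the slope. Every scalarization of another kind uses the slope somewhere. Our contributions are the following.

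- **An optimal rate.** A fully first-order method attains the exact Tchebycheff trade-off with $O(m\log m\cdot\delta^{-2})$ calls, including on nonconvex fronts. This is optimal even for algorithms that receive exact derivatives.
- **The price of smoothing.** At temperature $\tau$, the minimax error after $N$ calls is of order $N^{-1/2}+\sqrt\tau\,N^{-1/4}$. The second term disappears with Hessian-vector products.
- **A dichotomy.** The rate $\widetilde O(\delta^{-2})$ is attainable if and only if the scalarization is of Tchebycheff type. No finite amount of lower-level smoothness changes this.

## 2 Related Work

**Multi-Objective Bilevel Optimization.** MORBiT (Gu et al., 2023) treats the min-max problem with Hessian information. WC-MHGD (Zhang et al., 2025) adds preferences and also uses Hessians. FORUM (Ye et al., 2024) is first-order and deterministic. For preferences bounded above and below, FOSMO reaches squared stationarity $\epsilon$ in $\widetilde O(m^{7/2}\epsilon^{-5/2})$ calls. Combined with our error bound, which its analysis does not exploit, this gives $\widetilde O(\delta^{-5})$ for fixed $m$ and $\tau$. Under the same oracle we obtain $\Theta(\delta^{-2})$. We know of no earlier minimax rates for individual objectives in this problem.

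**First-Order Bilevel Optimization.** Kwon et al. (2023; 2024) gave stochastic first-order methods with and without shared smooth samples. Under lower-level smoothness of order $p$, the single-objective stationarity rate is $\epsilon^{-4-2/p}$ (L. Chen et al., 2026; Pan & Yang, 2026). Our hypergradient estimator is that of Pan & Yang with $x$ frozen, which builds on Yang et al. (2023). Our way of hiding a perturbation in the lower level adapts their sinusoidal coupling.

**Scalarization and Composite Optimization.** Reference-point scalarization is classical (Wierzbicki, 1980). Lin et al. (2024) proposed smoothing it to speed up gradient methods. Scalarizations of Tchebycheff type correspond to the monotone path solutions of bargaining theory (Thomson & Myerson, 1980), for which we give a statistical characterization.

Our outer iteration is a prox-linear method under an error bound (Drusvyatskiy & Lewis, 2018), with accuracy adapted as in stochastic trust-region methods (R. Chen et al., 2018). Zhang & Xiao (2022) stress that such methods need more accurate values than gradients. The contrast between position and slope has a counterpart in regression, where the size of a maximum is easier to estimate than its location (Belitser et al., 2012). Proposition 1 follows the theme of generic regularity under linear perturbations (Drusvyatskiy et al., 2016).

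## 3 Preliminaries

We replace $f_i$ by $w_i(f_i-r_i)$. For preferences bounded above and below, this changes only constants. Then $\Phi_\tau=S_\tau\circ\boldsymbol\phi$, where $S_0(u)=\max_iu_i$ and $S_\tau(u)=\tau\log\sum_ie^{u_i/\tau}$. Vector inequalities are coordinatewise, and $\Delta_m$ is the probability simplex. A point is *critical* if $0$ belongs to

$$\partial\Phi_\tau(x)=\Big\{\sum_i\omega_i\nabla\phi_i(x):\ \omega\in\partial S_\tau(\boldsymbol\phi(x))\Big\}.$$

**Definition 1 (Interior trade-off).** A *multiplier* of $x^*$ is an $\omega\in\Delta_m$ with $\sum_i\omega_i\nabla\phi_i(x^*)=0$. For $\kappa>0$, the point is *$\kappa$-interior* if it has a multiplier and all its multipliers have all entries at least $\kappa$.

**Definition 2 (Attainment).** A point $\hat x$ *$\delta$-attains* $x^*$ if $\boldsymbol\phi(\hat x)\le\boldsymbol\phi(x^*)+\delta\mathbf 1$.

**Definition 3 (Scalarization).** A *scalarization* is a continuous $U:\mathbb R^m\to\mathbb R$ with two properties.

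- Monotonicity: $U(u)<U(v)$ whenever $u_i<v_i$ for all $i$.
- Coercivity: $\{u\ge a:U(u)\le t\}$ is bounded for every $a\in\mathbb R^m$ and $t\in U(\mathbb R^m)$.

It is *of Tchebycheff type* if, for every $t\in U(\mathbb R^m)$, the set $\{U\le t\}$ is an orthant $c(t)-\mathbb R^m_+$.

For increasing homeomorphisms $\alpha_i$ of $\mathbb R$, the function $\max_i\alpha_i(u_i)$ is of Tchebycheff type. Positive weighted sums, smooth Tchebycheff, augmented Tchebycheff and the mean of the $k\ge2$ largest objectives are scalarizations that are not.

**Definition 4 (Oracle complexity).** The complexity of a class is the least $N$ for which some randomized algorithm, using at most $N$ calls, $\delta$-attains the target with probability at least $3/4$ on every instance.

## 4 Algorithm and Analysis

### 4.1 Algorithm

The method works at an adaptive level $\eta$. It estimates the gradients to accuracy $\sqrt\eta$ and the values to accuracy

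$$a(\eta)=\max\{\eta,\sqrt{\tau\eta}\}.$$

It then minimizes a convex model and takes half of the resulting step. The half step is what permits value errors larger than $\eta$ when $\tau>\eta$. The estimators use only noisy values and gradients, and are given in Appendix C.1. Below, $L\ge1$ is a smoothness constant of the $\phi_i$, and $\hat G$ has rows $\hat G_i$.

**Algorithm 1 (First-order trade-off attainment).** Input: temperature $\tau$, final level $J\ge0$ and failure probability $\beta$. Start with $x=0$ and $j=0$, and repeat:

1. Set $\eta=2^{-j}$. Let $k$ count the uses of level $j$, including this one.
2. For each $i$, compute $\hat\phi_i$ and $\hat G_i$ such that, with failure probability at most $\beta2^{j-J}/(4mk^2)$,
$$|\hat\phi_i-\phi_i(x)|\le a(\eta),\qquad\|\hat G_i-\nabla\phi_i(x)\|\le\sqrt\eta .\tag{2}$$
3. Let $\hat d$ minimize $M(d)=S_\tau(\hat{\boldsymbol\phi}+\hat Gd)+L\|d\|^2$.
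4. If $M(0)-M(\hat d)\ge5\eta$, *accept*: set $x\leftarrow x+\hat d/2$ and $j\leftarrow\max\{j-1,0\}$.
5. Otherwise *reject*: return $x$ if $j=J$, and set $j\leftarrow j+1$ if $j<J$.

### 4.2 Main Results

One constant $B\ge1$ collects all regularity parameters, and $p\ge1$ is a fixed integer. The usual setting is $p=1$.

**Assumption 1 (Upper-level functions).** Each $\nabla f_i$ is $B$-Lipschitz, and $\|\nabla_yf_i\|\le B$.

**Assumption 2 (Lower-level functions).** Each $g_i$ is twice differentiable and $1/B$-strongly convex in $y$, and $\|y_i^*(0)\|\le B$. The maps $\nabla g_i$, $\nabla^2_{xy}g_i$ and $\nabla^2_{yy}g_i$ are $B$-Lipschitz. For each $x$, so is the $p$-th derivative of $y\mapsto\nabla g_i(x,y)$.

**Assumption 3 (Standard oracle).** A call names $i$ and $(x,y)$. It returns unbiased estimates of $f_i,g_i,\nabla f_i,\nabla g_i$, with fresh noise of total variance at most $B$.

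We also consider two *strong* oracles. The first adds unbiased estimates of $\nabla^2_{xy}g_i\,v$ and $\nabla^2_{yy}g_i\,v$ with variance at most $B\|v\|^2$. The second, used by FOSMO, evaluates one sample at two points and has $B$-Lipschitz sample gradients. Put

$$\gamma=1/p\ \text{ for the standard oracle},\qquad\gamma=0\ \text{ for a strong oracle}.$$

**Assumption 4 (Error bound).** The set $\mathcal L=\{\Phi_\tau\le\Phi_\tau(0)\}$ lies in $\{\|x\|\le B\}$, and $\Phi_\tau(0)-\inf\Phi_\tau\le B$. There is a set $X^*$ of at most $B$ critical points such that

$$\operatorname{dist}(x,X^*)\le B\operatorname{dist}(0,\partial\Phi_\tau(x))\qquad\text{for all }x\in\mathcal L.$$

We call an instance *strongly convex* if each $\phi_i$ is $1/B$-strongly convex and $|\phi_i(0)|,\|\nabla\phi_i(0)\|\le B$. Such an instance satisfies Assumption 4 with constant $2B^3$, for every temperature and reference point, with $X^*$ the unique minimizer. Without convexity, the assumption is still generic.

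**Proposition 1.** *Let Assumptions 1–2 hold, and suppose that $\Phi_\tau(x)-\rho\|x\|$ is bounded below for some $\rho>0$. For almost every $v$ with $\|v\|<\rho$, the instance with upper-level functions $f_i-\langle v,x\rangle$ satisfies Assumption 4 for some $B$.*

**Theorem 1.** *Let Assumptions 1–4 hold, and let $\tau\in[0,1]$, $\beta\in(0,1/4]$ and $\eta=2^{-J}$. With probability at least $1-\beta$, Algorithm 1 stops after at most*

$$Cm\log(m/\beta)\,\big(a(\eta)^{-2}+\eta^{-1-\gamma}\big)$$

*calls, and its output satisfies, for some $x^*\in X^*$,*

$$\|\hat x-x^*\|^2+|\Phi_\tau(\hat x)-\Phi_\tau(x^*)|\le C\eta .\tag{3}$$

*If $\omega\in\partial S_\tau(\boldsymbol\phi(x^*))$ is a multiplier of $x^*$ and $\omega_i>0$, then also*

$$\phi_i(\hat x)\le\phi_i(x^*)+C\big(\eta+\sqrt{\tau\eta/\omega_i}\big).\tag{4}$$

*The constant $C$ depends only on $B$ and $p$.*

**Corollary 1.** *Suppose in addition that $m\ge2$, $\delta\le1$ and the points of $X^*$ are $\kappa$-interior. For $\tau=0$, one of them is $\delta$-attained with $O(m\log m\cdot\delta^{-2})$ calls, uniformly in $\kappa$. For fixed $m$ and $\kappa$, and uniformly in $\tau\in[0,1]$, it suffices to make*

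$$O\big(\delta^{-2}+(\tau/\delta^2)^{1+\gamma}\big)\text{ calls.}$$

Both bounds are tight.

**Theorem 2.** *There is $B=B(p)$ such that the following hold for every $m\ge2$, on strongly convex instances where the minimizer of $\Phi_\tau$ is $\frac1{2m}$-interior.*

*(a) For $\tau=0$ and $\delta\le c/m$, with $c$ an absolute constant, the complexity is $\Omega(m\log m\cdot\delta^{-2})$. This holds even if all derivatives of $f_i$ and $g_i$ are known exactly.*

*(b) There are $c',\delta'>0$, depending only on $m$ and $p$, such that for all $\tau\in[0,1]$ and $\delta\le\delta'$ the complexity is at least $c'\big(\delta^{-2}+(\tau/\delta^2)^{1+\gamma}\big)$.*

Under the standard oracle, smoothing is therefore free exactly when $\tau=O(\delta^{2/(p+1)})$. Our main theorem shows that no other scalarization avoids this loss.

**Theorem 3 (Dichotomy).** *Fix $m\ge2$, $p\ge1$ and a scalarization $U$. Use the standard oracle. Consider strongly convex instances with constant $B$ whose target, the minimizer of $U\circ\boldsymbol\phi$, is unique and $\kappa$-interior.*

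*(a) If $U$ is of Tchebycheff type, the complexity is $\widetilde O(\delta^{-2})$ for every $B$ and $\kappa$.*

*(b) Otherwise, there are $B$ and $\kappa$ for which the complexity is $\Omega(\delta^{-2-2/p})$ as $\delta\to0$.*

*(c) If $U$ is convex and $U(u+t\mathbf 1)=U(u)+t$, the complexity is $O(\delta^{-4})$. For such $U$, the bound in (b) is thus tight at $p=1$.*

**Proof Sketch.** The upper bounds rest on two lemmas. The first shows that objective values are cheaper than hypergradients.

**Lemma 1.** *Let Assumptions 1–3 hold, and let $\|x\|\le B$, $a,\varepsilon\in(0,1]$ and $\beta\in(0,1/2]$. With $C\log(1/\beta)(a^{-2}+\varepsilon^{-2-2\gamma})$ calls, one can estimate $\phi_i(x)$ within $a$ and $\nabla\phi_i(x)$ within $\varepsilon$, with failure probability at most $\beta$.*

**Lemma 2.** *Let Assumptions 1, 2 and 4 hold, let $x\in\mathcal L$, and suppose that (2) holds. An accepted step lowers $\Phi_\tau$ by at least $\eta$. At a rejection, some $x^*\in X^*$ satisfies*

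$$\|x-x^*\|^2+|\Phi_\tau(x)-\Phi_\tau(x^*)|\le C\eta .$$

At $\tau=0$ we need values to accuracy $\delta$ but gradients only to accuracy $\sqrt\delta$. For $p=1$, both cost $\delta^{-2}$.

For Theorem 3(b), we roll a smooth convex Pareto front around a sublevel set of $U$. The contact point stays fixed only if that set is an orthant. Otherwise, at every scale $h$, some tilt of size $O(h)$ moves the contact point by at least $h$. We localize this tilt to a perturbation of height $O(h^2)$ and hide it in the lower level. Appendices B and C give the complete proofs.

## 5 Examples

**A concave front.** Put $z=x-1$ and $\phi_{1,2}=\pm z+z^2/4+\cos z$. Then $\Phi_0=|z|+z^2/4+\cos z$ and $|\Phi_0'|\ge|z|/2$ for $z\ne0$, so Assumption 4 holds. The target $z=0$ is $\frac12$-interior. The only weighted sum that is stationary there has a strict local maximum at that point. Corollary 1 attains it with $O(\delta^{-2})$ calls.

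**An estimated reference point.** The experiments of Anonymous (2027) obtain $r_i$ by optimizing each objective alone. On strongly convex instances, Theorem 1 for one objective and Lemma 1 estimate all the numbers $r_i=\min\phi_i$ within $\delta$, using $O(m\log m\cdot\delta^{-2})$ calls in total. These errors change $\Phi_0$ by at most $\delta$ everywhere, so the gap for the true $\Phi_0$ stays $O(\delta)$. The whole procedure therefore has the same rate for interior targets.

## 6 Conclusion

With standard noisy first-order information, scalarizations of Tchebycheff type are the only ones whose trade-offs can be delivered at the parametric rate. For exact Tchebycheff, Hessians bring no improvement in the minimax order. For smooth Tchebycheff they do, by an amount that we determine at every temperature $\tau\le1$.

The separation concerns the standard oracle and disappears for smooth Tchebycheff when smooth samples can be shared. The lower bounds are worst-case, and the dependence on $m$ is determined only for $\tau=0$. In the nonconvex case the target is a critical point, and the constants depend on the error bound. Algorithm 1 uses inner loops, and we report no numerical experiments.

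## A Notations

We drop the subscript $\tau$ when it is clear. Unless stated otherwise, $C$ depends only on $B$ and $p$ and may change between lines. The lower bounds use the decision space $H=\mathbf 1^\perp\subset\mathbb R^m$, with orthogonal projection $P$. We use three standard facts.

**(F1)** Under Assumptions 1–2, $y_i^*$ is $B^2$-Lipschitz and $\phi_i$ is $L$-smooth, with $L$ depending only on $B$. Evaluating (1) at $y$ instead of $y_i^*(x)$ causes an error of at most $C\|y-y_i^*(x)\|$ (Ghadimi & Wang, 2018, Lemma 2.2).

**(F2)** The function $S$ is convex and monotone, and $S(u+t\mathbf 1)=S(u)+t$. Hence it is 1-Lipschitz for $\|\cdot\|_\infty$, and $\partial S\subset\Delta_m$. For $s\in\partial\Phi(x)$ it follows that

$$\Phi(z)\ge\Phi(x)+\langle s,z-x\rangle-\tfrac L2\|z-x\|^2.$$

**(F3)** Suppose that no output is correct for both of two instances, and that their responses to any call have Kullback–Leibler divergence at most $\varepsilon$. By the chain rule and Pinsker's inequality, success probability $3/4$ on both requires $1/(2\varepsilon)$ calls.

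## B Main Theoretical Proof

### B.1 Auxiliary Lemmas

**Lemma 3 (Stochastic approximation).** *Let $F$ be $1/B$-strongly monotone and $B$-Lipschitz, with a zero $z^*$ in a closed convex set. Suppose that estimates of $F$ on this set have bias at most $b$ and variance at most $V$. Projected iterations with steps $4B/(t+t_0)$, where $t_0=\lceil16B^4\rceil$, satisfy*

$$\mathbb E\|z_n-z^*\|^2\le C\big(b^2+(\|z_0-z^*\|^2+V)/n\big).$$

**Lemma 4 (Attainment locates the target).** *Let $\boldsymbol\phi(x)=\theta-\lambda x+b(x)\mathbf 1$ on $H$, with $\lambda>0$ and $b$ convex and differentiable. The only possible multiplier of $x^*$ is $\mathbf 1/m+\nabla b(x^*)/\lambda$. If $x^*$ is $\kappa$-interior and $\hat x$ $\delta$-attains it, then*

$$\|\hat x-x^*\|\le\sqrt m\,\delta/(\kappa\lambda).$$

**Lemma 5 (Hiding a perturbation).** *Let $\phi_1,\dots,\phi_m$ be $A$-smooth on $H$, and let $\psi$ be a smooth function with*

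$$\|\nabla^j\psi\|\le Ah^{2-j},\qquad j=0,1,2.\tag{5}$$

*For $h\le h_0(A)$, both $\boldsymbol\phi$ and $\boldsymbol\phi+\psi\mathbf 1$ are objective vectors of instances that satisfy Assumptions 1–3 with $B=B(A,p)$. Their responses to any call have divergence at most $C(A,m)\,h^{2+2/p}$.*

**Lemma 6 (Moving the contact point).** *Let $U$ be a scalarization that is not of Tchebycheff type. There are $A,\kappa>0$ such that, for every small $h>0$, there are functions $b$ and $\psi$ on $H$ with the following properties.*

1. *The function $\psi$ is smooth and satisfies (5).*
2. *Both $b$ and $b+\psi$ are $A$-smooth and $1/A$-strongly convex, with values and gradients at $0$ bounded by $A$.*
3. *For the objective vectors $-x+b(x)\mathbf 1$ and $-x+(b+\psi)(x)\mathbf 1$, the targets of $U$ are unique, $\kappa$-interior and at least $h$ apart.*

### B.2 Proof of Theorem 1

**Accuracy of the estimates.** While all estimates are accurate, Lemma 2 keeps $x$ in $\mathcal L$, so Lemma 1 applies to the next estimate. The failure probabilities sum to at most

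$$\frac\beta4\sum_{j\le J}2^{j-J}\sum_{k\ge1}k^{-2}\le\beta.$$

Assume from now on that no estimate fails. Then $\Phi$ never increases.

**Each level is used $O(1)$ times.** Fix $j<J$. Between two rejections at level $j$, the algorithm accepts a step at level $j+1$. The values of $\Phi$ at these rejections are therefore at least $2^{-j-1}$ apart. By Lemma 2, each lies within $C2^{-j}$ of one of at most $B$ numbers. So level $j$ has at most $C$ rejections. Level $J$ has at most one.

For $j\ge1$, acceptances at level $j$ are no more numerous than rejections at level $j-1$. Level $0$ has at most $B$ acceptances, since each lowers $\Phi$ by at least $1$.

**Cost.** Both $a(2^{-j})^{-2}$ and $2^{j(1+\gamma)}$ at least double when $j$ increases by one. By Lemma 1, the total cost is at most

$$Cm\big(a(\eta)^{-2}+\eta^{-1-\gamma}\big)\sum_{j\le J}2^{j-J}\big(\log(m/\beta)+J-j\big),$$

which gives the stated bound. Lemma 2 at the final rejection gives (3).

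**Individual objectives.** If $\tau=0$ and $\omega_i>0$, then $\phi_i(x^*)=\Phi(x^*)$. Since $\phi_i(\hat x)\le\Phi(\hat x)$, (4) follows.

For $\tau>0$, put

$$D=\boldsymbol\phi(\hat x)-\boldsymbol\phi(x^*),\qquad E=\Phi(\hat x)-\Phi(x^*),\qquad z_i=(D_i-E)/\tau.$$

Here $\omega$ is the softmax vector at $x^*$, so $\sum_i\omega_ie^{z_i}=1$. Since $\omega$ is a multiplier, $|\langle\omega,D\rangle|\le\frac L2\|\hat x-x^*\|^2\le C\eta$. Hence

$$\sum_i\omega_i(e^{z_i}-1-z_i)=\frac{E-\langle\omega,D\rangle}\tau\le\frac{C\eta}\tau .$$

The inequality $e^z-1-z\ge z_+^2/2$ now gives $D_i\le E+\sqrt{2C\tau\eta/\omega_i}$. ∎

### B.3 Proof of Corollary 1

Every critical point has a multiplier in $\partial S(\boldsymbol\phi(x^*))$, and its entries are at least $\kappa$. For $\tau=0$, take $\eta$ to be a small multiple of $\delta$. In general, take $\eta$ to be a small multiple of $\delta^2/(\tau+\delta)$. Then (4) gives $\delta$-attainment, $a(\eta)\asymp\delta$, and

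$$\eta^{-1-\gamma}=O\big((\tau/\delta^2)^{1+\gamma}+\delta^{-2}\big)$$

because $\gamma\le1$. Use $\beta=1/4$, and stop the algorithm if it exceeds the budget. ∎

### B.4 Proof of Theorem 2

**Step 1: the term $\delta^{-2}$.** Let $\boldsymbol\phi(x)=\theta-x+\frac12\|x\|^2\mathbf 1$ on $H$, realized by $f_i=\phi_i$ and $g_i=y^2/2$. Add standard Gaussian noise to the value of $f_i$ only. No derivative depends on $\theta$, so a call to objective $i$ amounts to one draw from $N(\theta_i,1)$.

For $\theta=0$, the target is $0$. Now take $\theta=(t,-t,0,\dots,0)$ with $0<t\le1/(4m)$. Since $S\ge S(0)$ on $H$, comparing $\Phi(x^*)$ with $\Phi(\theta)$ gives $\|x^*\|\le\|\theta\|\le1/(2m)$. The multiplier $\omega=\mathbf 1/m+x^*$ therefore has entries at least $1/(2m)$. It belongs to $\partial S(\theta-x^*)$, so for every $\tau\in[0,1]$,

$$2t=x_1^*-x_2^*+\tau\log(\omega_1/\omega_2)\le(1+2m)|x_1^*-x_2^*|.$$

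Thus $\|x^*\|\ge t/(2m)$. Take $t=9m^{5/2}\delta$. By Lemma 4, no output is correct for both instances, and (F3) requires $t^{-2}$ calls. This proves (b) for $\gamma=0$, and (a) for bounded $m$.

**Step 2: the factor $m\log m$.** Let $\tau=0$ and $\delta\le1/(625m)$. In the same family, draw the $\theta_i$ independently and uniformly from $\{0,25\delta\}$, and call $i$ *high* if $\theta_i>0$.

The target is $x^*=P\theta$, because all objectives are equal there and $\mathbf 1/m+P\theta\ge\mathbf 1/(2m)$ is a multiplier. Also $\|x^*\|^2\le\delta$.

If $\hat x$ $\delta$-attains $x^*$, then $z=\hat x-x^*$ has all entries at least $-\frac32\delta$. Since they sum to zero, $\sum_i(z_i)_+\le\frac32m\delta$.

With probability $1-o(1)$ as $m\to\infty$, the fraction of high indices lies in $[0.4,0.6]$. Then $x_i^*\ge10\delta$ for high indices and $x_i^*\le-10\delta$ for the others. On success, the set $Z=\{i:\hat x_i\le0\}$ therefore contains no high index and has size at least $0.4m-0.15m=m/4$.

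Put $n_0=\lfloor\log m/(2(25\delta)^2)\rfloor$, and suppose that at most $mn_0/16$ calls are made. Then at most $m/16$ indices are sampled more than $n_0$ times.

Draw each objective's samples in advance. Over its first $n_0$ samples, the log-likelihood ratio in favor of "high" has total drift at most $\frac14\log m$ in absolute value and variance at most $\frac12\log m$. By Kolmogorov's inequality, it falls below $-\frac12\log m$ during these samples with probability at most $8/\log m$. By Markov's inequality, with probability $1-o(1)$ this happens for at most $m/16$ indices.

So, with probability $1-o(1)$, all but $m/8$ indices end with posterior probability at least $1/(1+\sqrt m)$ of being high. The likelihood factorizes, so the $\theta_i$ are independent given the transcript. On any such transcript with $|Z|\ge m/4$, the probability that $Z$ contains no high index is at most $\exp(-m/(8+8\sqrt m))$. The success probability is thus $o(1)$, uniformly in $\delta$. This proves (a).

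**Step 3: the temperature term.** Let $\gamma=1/p$. If $\tau<66m^{5/2}\delta$, the claim follows from Step 1. Otherwise put $h=11m^{3/2}\delta/\sqrt\tau$. Then $h\le\sqrt\tau/(6m)$, and $h\to0$ uniformly in $\tau$ as $\delta\to0$. For a unit vector $\mathbf e\in H$, set

$$\boldsymbol\phi(x)=-\sqrt\tau\,x+\tfrac12\|x\|^2\mathbf 1,\qquad\psi(x)=2h^2\sin\frac{\langle\mathbf e,x\rangle}{2h}.$$

The target for $\boldsymbol\phi$ is $0$. For $\boldsymbol\phi+\psi\mathbf 1$, each objective is $\frac12$-strongly convex. The scalarized objective has Hessian between $\frac12I$ and $\frac52I$, and its gradient at $0$ has norm $h$. Its minimizer $x'$ therefore satisfies $\frac25h\le\|x'\|\le2h$. The multiplier of $x'$ is within $3h/\sqrt\tau\le1/(2m)$ of $\mathbf 1/m$.

By Lemma 4, a correct output lies within $2m^{3/2}\delta/\sqrt\tau<h/5$ of the target. No output is correct for both instances. Lemma 5 and (F3) require

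$$\Omega(h^{-2-2/p})=\Omega\big((\tau/\delta^2)^{1+1/p}\big)$$

calls. ∎

### B.5 Proof of Theorem 3

**(a)** The sublevel sets are nested, so their corners form a chain. On a chain, each coordinate is a nondecreasing 1-Lipschitz function of the coordinate sum. Extend the chain by closure, linearly across gaps, and along $\mathbf 1$ beyond its ends. This gives a known curve $\Gamma:\mathbb R\to\mathbb R^m$ with nondecreasing 1-Lipschitz coordinates and $\sum_i\Gamma_i(s)=s$.

Let $x^*$ be the target, and let $\Gamma(s^*)$ be the corner at level $U(\boldsymbol\phi(x^*))$. Then $\boldsymbol\phi(x^*)\le\Gamma(s^*)$. By monotonicity of $U$, no attainable vector lies strictly below this corner in all coordinates. So $x^*$ minimizes $\max_i(\phi_i-\Gamma_i(s^*))$, with value $0$. It has a multiplier supported on the maximizing indices. Since it is interior, $\boldsymbol\phi(x^*)=\Gamma(s^*)$.

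The point $x^*$ also minimizes a convex combination of the objectives. Hence $\|x^*\|\le B^2$ and $|s^*|\le Cm$.

The function

$$V(s)=\min_x\max_i\big(\phi_i(x)-\Gamma_i(s)\big)$$

is nonincreasing and 1-Lipschitz, and $V(s^*)=0$. For any $s$, Theorem 1 at $\tau=0$ and Lemma 1 give a $\delta/10$-minimizer and an estimate $\hat V$ within $\delta/5$ of $V(s)$. They use $O(\delta^{-2}\log(1/\beta))$ calls and fail with probability at most $\beta$.

Bisect, starting from $[s_-,s_+]=[-Cm,Cm]$. Move $s_-$ to the midpoint if $\hat V>\delta/5$ there, and move $s_+$ otherwise. This preserves $s_-\le s^*$ and $V(s_+)\le2\delta/5$. Once $s_+-s_-\le\delta/5$, we have $V(s_-)\le3\delta/5$. The approximate minimizer at $s_-$ then satisfies

$$\boldsymbol\phi(\hat x)\le\Gamma(s_-)+\delta\mathbf 1\le\boldsymbol\phi(x^*)+\delta\mathbf 1 .$$

There are $O(\log(1/\delta))$ rounds, so $\beta\asymp1/\log(1/\delta)$ suffices.

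**(b)** Apply Lemma 6 with $h=3\sqrt m\,\delta/\kappa$. By Lemma 4, no output is correct for both objective vectors. Lemma 5 realizes them in a class that does not depend on $\delta$. Then (F3) requires $\Omega(\delta^{-2-2/p})$ calls.

**(c)** At $\tau=0$, the proof of (3) uses only the properties of $S$ listed in (F2), and $U$ has them. Assumption 4 holds for $U\circ\boldsymbol\phi$ by strong convexity. Run Algorithm 1 with $U$ in place of $S_0$ and $\eta$ a small multiple of $\delta^2$. It uses $O(\delta^{-4})$ calls and returns $\hat x$ with $\|\hat x-x^*\|\le C\sqrt\eta$. The objectives are $C$-Lipschitz on a ball containing $\mathcal L$, so $\hat x$ $\delta$-attains $x^*$. ∎

### B.6 Proof of Proposition 1

The perturbed objective is $\Phi^v=\Phi-\langle v,\cdot\rangle$, and its sublevel sets are compact. Define

$$\pi(z)=\arg\min_x\{\Phi(x)+L\|x-z\|^2\},\qquad G(z)=2L(z-\pi(z)).$$

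We have $s\in\partial\Phi(x)$ exactly when $z=x+s/(2L)$ satisfies $\pi(z)=x$, and then $G(z)=s$. By (F2), $\pi$ is 2-Lipschitz, so $G$ is Lipschitz.

A Lipschitz map of $\mathbb R^d$ is differentiable almost everywhere. By the area formula, $|G(E)|\le\int_E|\det\nabla G|$ for measurable $E$ (Evans & Gariepy, 1992, Chapter 3). Apply this to the set where $G$ is nondifferentiable or has a singular derivative. For almost every $v$, it follows that $G$ has an invertible derivative at every $\bar z\in G^{-1}(v)$. Near each such point, $\|G(z)-v\|\ge c\|z-\bar z\|$ for some $c>0$.

Fix such a $v$, and consider the compact set

$$Z=\{x+s/(2L):\ \Phi^v(x)\le\Phi^v(0),\ \|s-v\|\le1\}.$$

The set $Z^*=Z\cap G^{-1}(v)$ is compact and discrete, hence finite. It is nonempty because $\Phi^v$ has a minimizer. By compactness, there is $C_v$ with $\operatorname{dist}(z,Z^*)\le C_v\|G(z)-v\|$ on $Z$.

Put $X^*=\pi(Z^*)$, a finite set of critical points of $\Phi^v$. Let $x$ lie in the sublevel set and $s\in\partial\Phi(x)$. If $\|s-v\|\le1$, then $\operatorname{dist}(x,X^*)\le2C_v\|s-v\|$. If $\|s-v\|>1$, the same holds with a larger constant because the sublevel set is bounded. ∎

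## C Proof of the Auxiliary Lemmas

### C.1 Proof of Lemma 1

Drop the index $i$, and fix a sample size $n$.

**Value.** By (F1), $\|y^*(x)\|\le C$. Lemma 3 for $\nabla_yg(x,\cdot)$, started at $0$, gives $y$ with $\mathbb E\|y-y^*(x)\|^2\le C/n$. Since $f(x,\cdot)$ is $B$-Lipschitz, the mean of $n$ fresh values of $f(x,y)$ estimates $\phi(x)$ with mean squared error at most $C/n$.

**Gradient.** Choose $c_0,\dots,c_p$ with $\sum_kc_kk^j=\mathbb 1\{j=1\}$ for $0\le j\le p$. For $s\in(0,1]$ and $\|v\|\le B^2$, use fresh calls to form

$$\mathcal D(v)=\frac1s\sum_{k=0}^pc_k\,\hat\nabla g(x,y+ksv).$$

By Taylor's theorem, this estimates $(\nabla^2_{xy}g\,v,\nabla^2_{yy}g\,v)$ at $(x,y)$ with bias at most $Cs^p$. Its variance is at most $C/s^2$.

Conditionally on $y$, apply Lemma 3 to $F(v)=\nabla^2_{yy}g\,v-\nabla_yf$ on the ball of radius $B^2$, which contains the zero of $F$. At the resulting $v_n$, average $n$ fresh copies of $\hat\nabla_xf-\mathcal D_x(v_n)$. By (F1), this estimates $\nabla\phi(x)$ with mean squared error at most

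$$C\big(s^{2p}+1/(ns^2)\big).$$

The choice $s=n^{-1/(2p+2)}$ gives $Cn^{-1/(1+\gamma)}$.

With Hessian-vector products, use them in place of $\mathcal D$. With shared smooth samples, use the two-point difference with one sample and $s=n^{-1/2}$. In both cases the variance is at most $C$ and the bias at most $Cn^{-1/2}$, so the mean squared error is at most $C/n$.

**Confidence.** We use the median device of Nemirovski & Yudin (1983). Choose $n=O(\varepsilon^{-2-2\gamma})$ so that the gradient error is at most $\varepsilon/3$ with probability $3/4$. Among $O(\log(1/\beta))$ independent repetitions, a majority are this accurate with probability $1-\beta/2$. Return any estimate within $2\varepsilon/3$ of a majority of the estimates. Its error is then at most $\varepsilon$. Treat the value in the same way, with $n=O(a^{-2})$. ∎

### C.2 Proof of Lemma 2

Write $a=a(\eta)$, and let $\|u-\hat u\|_\infty\le a$. The function $S$ is 1-Lipschitz. For $\tau>0$, its second derivative in a direction $z$ is at most $\|z\|_\infty^2/\tau$. Hence

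$$S(\hat u)+S(2u-\hat u)-2S(u)\le\min\{2a,a^2/\tau\}\le2\eta .$$

Since $u+z/2$ is the midpoint of $\hat u+z$ and $2u-\hat u$, convexity gives

$$S(u+z/2)-S(u)\le\tfrac12\big[S(\hat u+z)-S(\hat u)\big]+\eta\qquad\text{for all }z.\tag{6}$$

Smoothness, (2) and $L\ge1$ also give

$$\|\boldsymbol\phi(x+d)-\boldsymbol\phi(x)-\hat Gd\|_\infty\le\eta/2+L\|d\|^2 .\tag{7}$$

**Acceptance.** Use (7) at $\hat d/2$, and (6) with $u=\boldsymbol\phi(x)$ and $\hat u=\hat{\boldsymbol\phi}$. This gives

$$\Phi(x+\hat d/2)-\Phi(x)\le\tfrac12\big[M(\hat d)-M(0)\big]+\tfrac32\eta\le-\eta .$$

**Rejection.** For every $d$ we have $M(d/2)\ge M(0)-5\eta$. Use (6) with the roles of the two vectors exchanged:

$$S(\boldsymbol\phi(x)+\hat Gd)-\Phi(x)\ge-12\eta-\tfrac L2\|d\|^2.$$

By (7),

$$\Phi(x+d)\ge\Phi(x)-13\eta-\tfrac32L\|d\|^2 .\tag{8}$$

Let $\tilde x$ minimize $\Phi(z)+2L\|z-x\|^2$. Then $\Phi(\tilde x)+2L\|\tilde x-x\|^2\le\Phi(x)$, and (8) gives

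$$L\|\tilde x-x\|^2\le26\eta,\qquad0\le\Phi(x)-\Phi(\tilde x)\le52\eta .$$

Thus $\tilde x\in\mathcal L$, and $s=4L(x-\tilde x)\in\partial\Phi(\tilde x)$ has norm at most $C\sqrt\eta$. Assumption 4 gives $x^*\in X^*$ with $\|\tilde x-x^*\|\le C\sqrt\eta$. Apply (F2) at $\tilde x$ with subgradient $s$, and at $x^*$ with subgradient $0$. This yields $|\Phi(\tilde x)-\Phi(x^*)|\le C\eta$, and the triangle inequality finishes the proof. ∎

### C.3 Proof of Lemma 3

Let $r_t=\mathbb E\|z_t-z^*\|^2$, $k=t+t_0$ and $\alpha=4B/k\le1/(4B^3)$. Projection is nonexpansive, so

$$r_{t+1}\le r_t-\frac{2\alpha}Br_t+2\alpha b\sqrt{r_t}+\alpha^2(2B^2r_t+2b^2+V)\le\Big(1-\frac2k\Big)r_t+\frac{Cb^2}k+\frac{CV}{k^2}.$$

The second inequality uses $2b\sqrt{r_t}\le r_t/B+Bb^2$. Multiply by $k(k-1)$ and sum over $t<n$. ∎

### C.4 Proof of Lemma 4

On $H$ we have $\sum_i\omega_i\nabla\phi_i=-\lambda(\omega-\mathbf 1/m)+\nabla b$, which determines the multiplier.

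Put $D=\boldsymbol\phi(\hat x)-\boldsymbol\phi(x^*)\le\delta\mathbf 1$. Convexity gives $\langle\omega,D\rangle\ge0$, so $\omega_iD_i\ge-\delta$ for every $i$. Hence $\|D\|_\infty\le\delta/\kappa$. Finally, $PD=-\lambda(\hat x-x^*)$. ∎

### C.5 Proof of Lemma 5

Fix a smooth, compactly supported $\sigma$ with $\sigma(t)=t$ on $[-1,1]$, and put $s=h^{1/p}\in[h,1]$. Both instances use $f_i(x,y)=\phi_i(x)+y$ with scalar $y$. Their lower-level functions are, respectively,

$$g_i=\tfrac12y^2\qquad\text{and}\qquad g_i=\tfrac12y^2-W,\quad\text{where }W(x,y)=s\,\sigma(y/s)\,\psi(x).$$

By (5), for $j\le2$ and every $k$,

$$\|\nabla_x^j\partial_y^kW\|\le C_kA\,s^{1-k}h^{2-j}.\tag{9}$$

For small $h$, this gives $\partial_y^2g_i\ge1/2$, and also $|\psi|\le s$. On $|y|\le s$ the second instance has $\partial_yg_i=y-\psi(x)$. So its lower-level solution is exactly $\psi(x)$, and its objectives are $\phi_i+\psi$.

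Since $h\le s\le1$, (9) bounds all second derivatives of $W$, and all third derivatives that involve $y$. The order-$p$ condition concerns $(j,k)=(1,p+1)$ and $(0,p+2)$. The corresponding factors are $hs^{-p}=1$ and $h^2s^{-p-1}\le1$. Thus Assumptions 1–2 hold.

Let the oracle add isotropic Gaussian noise of total variance one to its $2m+2$ outputs. By (9), the mean responses of the two instances differ by at most $CAsh$. The divergence is therefore at most $C(A,m)s^2h^2$. ∎

### C.6 Proof of Lemma 6

Constants in this proof may depend on $U$. Choose $t\in U(\mathbb R^m)$ such that $K=\{U\le t\}$ is not an orthant. The set $K$ is nonempty and closed, and $K-\mathbb R^m_+=K$.

**Step 1: there are two contact points.** For $\theta\in\mathbb R^m_{>0}$, let

$$E_\theta(u)=\sum_i\theta_ie^{-u_i}.$$

The sublevel sets of $E_\theta$ are bounded below in every coordinate. By coercivity of $U$, the function $E_\theta$ therefore attains a minimum $E_\theta^*>0$ on $K$.

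Suppose that one point $c$ minimized every $E_\theta$ on $K$. Letting $\theta$ tend to the $j$-th unit vector would give $u_j\le c_j$ for all $u\in K$. Then $K=c-\mathbb R^m_+$, a contradiction.

So there are $\theta^0$ and $\theta^1$, possibly equal, with distinct minimizers. From now on, $\theta$ ranges over the segment between them. By coercivity, all the corresponding minimizers lie in one compact set.

**Step 2: contact points are targets.** For $x\in H$, define

$$k(x)=\max\{b\in\mathbb R:-x+b\mathbf 1\in K\},\qquad\ell_\theta(x)=\log\Big(\sum_i\theta_ie^{x_i}\big/E^*_\theta\Big).$$

We have $E_\theta(-x+b\mathbf 1)=E_\theta^*\,e^{\ell_\theta(x)-b}$. Hence $k$ is finite and $k\le\ell_\theta$. Equality holds exactly at the points $x=-Pu$, where $u$ minimizes $E_\theta$ on $K$. Such a minimizer equals $-x+k(x)\mathbf 1$, so distinct minimizers give distinct contact points $x$.

Choose $\varrho\ge1$ so that all contact points have norm at most $\varrho$, and put

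$$b_\theta(x)=\ell_\theta(x)+\tfrac12(\|x\|-\varrho)_+^2 .$$

Then $b_\theta\ge k$, with the same contact points. Both summands are convex and 1-smooth. The first has a uniformly positive definite Hessian on $\{x\in H:\|x\|\le2\varrho\}$. The second has Hessian at least $\frac12I$ outside that ball. So $b_\theta$ is $\mu$-strongly convex for some $\mu>0$ independent of $\theta$. Its value and gradient at $0$ are uniformly bounded.

We will use the following observation. If $b\ge k$ with equality at exactly one point, then only that point has $-x+b(x)\mathbf 1\in K$. It is therefore the unique target of $U$. If also $\nabla b=\nabla\ell_\theta$ at that point, its multiplier is $\big(\theta_ie^{x_i}/\sum_j\theta_je^{x_j}\big)_i$ by Lemma 4. For $\|x\|\le\varrho$, these entries are at least a fixed $\kappa>0$.

**Step 3: some $\theta$ has two contact points $x\ne x'$.** Put $\chi_x(z)=1-e^{-\|z-x\|^2}$, and set

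$$b=b_\theta+h^2\chi_x,\qquad\psi=h^2(\chi_{x'}-\chi_x).$$

Then $b$ touches $k$ only at $x$, and $b+\psi$ touches $k$ only at $x'$. The added terms have zero gradient at these respective points, and all their derivatives are $O(h^2)$. All claims follow for small $h$.

**Step 4: every $\theta$ has one contact point.** By compactness, the contact point $x(s)$ of $(1-s)\theta^0+s\theta^1$ is continuous in $s$. Also $D=\|x(1)-x(0)\|>0$.

For $h\le D/2$, take successive first exit times $0=s_0<s_1<\cdots$ with $\|x(s_{j+1})-x(s_j)\|=h$. There are at least $\lfloor D/h\rfloor\ge D/(2h)$ such steps. One of them therefore has $s_{j+1}-s_j\le2h/D$. Call its two parameters $\theta,\theta'$ and its two contact points $x,x'$.

Let $q=b_{\theta'}-b_\theta=\ell_{\theta'}-\ell_\theta$. The derivatives of $\ell_\theta$ do not involve $E_\theta^*$ and depend smoothly on $\theta$. Hence $\|\nabla q\|,\|\nabla^2q\|\le Ch$ on the ball of radius $\varrho+1$ around $0$.

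Moreover, $q(x)>0>q(x')$, so $q$ vanishes between $x$ and $x'$. For $\Lambda\ge4$ and $\Lambda h\le1$, it follows that $|q|\le C\Lambda h^2$ within distance $\Lambda h$ of $x$.

Let $\chi:H\to[0,1]$ be a rescaled smooth cutoff, equal to $1$ within distance $\Lambda h/2$ of $x$ and to $0$ beyond distance $\Lambda h$. Set $b=b_\theta$ and $\psi=\chi q$. The product rule gives

$$\|\nabla^j\psi\|\le Ch(\Lambda h)^{1-j},\qquad j=0,1,2,$$

with $C$ independent of $\Lambda$ and $h$. Fix $\Lambda$ so large that $\|\nabla^2\psi\|\le\mu/2$. Properties 1 and 2 then hold. Finally,

$$b+\psi-k=(1-\chi)(b_\theta-k)+\chi\,(b_{\theta'}-k).$$

Since $\chi=1$ near both $x$ and $x'$, this expression is nonnegative and vanishes only at $x'$, and $b+\psi=b_{\theta'}$ near $x'$. By Step 2, the two targets are $x$ and $x'$. They are $\kappa$-interior and exactly $h$ apart. ∎
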